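# SURJECTION THEOREMS FOR NONSMOOTH MAPPINGS: BANACH CONSTANTS AND COPIES OF $\ell_1$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ioffe's surjection theorem estimates the rate of covering of a nonsmooth mapping by the slope of an approximating fan. For strict prederivatives of uniformly continuous mappings, we replace the slope by the Banach constant whenever the domain is a subspace of a weakly precompactly generated space. This covers all weakly compactly generated spaces and all spaces not containing $\ell_1$. The range is an arbitrary Banach space, and the fan need be neither compact-valued nor bounded. The replacement fails, for a suitable range, on every domain containing $\ell_1(\mathfrak c)$, and, for a suitable domain, in every range containing $\ell_1$. The corresponding inverse mapping theorem for Lipschitz mappings holds on the same domains and also for all ranges not containing $\ell_1$, but fails on $\ell_1(\omega_1)$.

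**Introduction.** Let $F$ map a ball of a Banach space $X$ into a Banach space $Y$. Suppose that for every unit functional $y^*$ there is a unit direction along which $\langle y^*,F\rangle$ decreases at rate at least $c>0$ throughout the ball. The supremum of such $c$ is the *Banach constant* of the fan of difference quotients of $F$. For linear $F$ it is exactly the rate of covering. Does a nonlinear $F$ also cover at this rate?

The surjection theorems of Ioffe [8, §11] use another quantity, the *slope*. It never exceeds the Banach constant, since it requires one direction to serve whole sets of functionals. To pass to the Banach constant, Ioffe assumes that $Y^*$ has an equivalent locally uniformly convex norm, or that it has a strictly convex one and the fan is norm-compact-valued [8, 11.8, 11.9].

The later results known to us have restrictions of a similar kind. Fabian and Preiss [4] treat convex sets of operators between reflexive spaces. Páles [12] allows general spaces but needs a set of operators with a small measure of noncompactness. The coderivative criterion of [11] gives a positive answer for Lipschitz mappings between Asplund spaces. The closest result, due to Cibulka, Fabian and Ioffe ([2], see also [9, §7.3]), assumes a Gâteaux smooth range and a norm-compact-valued prederivative. Jaramillo, Lajara and Madiedo [10] work in arbitrary spaces but postulate a chain rule for $\|F(\cdot)-y\|$.

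We show that no assumption on the range or on the values of the fan is needed if $F$ is uniformly continuous and $X$ embeds in a space generated by a weakly precompact set. This is a special case of Theorem 3.1, which admits a closed constraint set and an arbitrary $X$, and places the restriction on the nonlinear part of $F$ instead.

The proof never differentiates the norm of $Y$. We move a random point by independent steps. The mean value of $F$ depends linearly on the law of each step, so the separation theorem lets us steer it in any direction. The difficulty is to keep the random point near its own mean, because the length of a step has to be fixed before its law is known.

Chapter 1 contains the definitions and resolves this difficulty. In Chapter 2, §3 proves the surjection theorem and §4 an inverse mapping theorem. The examples of §5 show that the opening question has a negative answer in general. They also give exact conditions for a positive answer among the domains $L_1(\nu)$ and among the ranges with an unconditional basis.

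**Notation.** $X,Y,Z$ are real Banach spaces, $Y\ne\{0\}$;

$B_X$ is the closed unit ball of $X$;

$U(x,r)$ and $B(x,r)$ are the open and closed balls of radius $r$ about $x$;

$T(S,x)$ is the set of $h$ such that $x+s_kh_k\in S$ for some $s_k\downarrow0$, $h_k\to h$;

$T_c(S,x)$ is the Clarke tangent cone, a convex subcone of $T(S,x)$;

$e_\gamma$ are the unit vectors of $\ell_1(\Gamma)$, and $\mathfrak c$ is the cardinality of the continuum;

$\mathbf E$ is expectation, in the sense of Bochner.

## 1. PREFANS AND RANDOM SUMS

**1. Definitions.** The terminology of 1.1 is that of [8].

1.1. DEFINITION. A *prefan* from $X$ into $Y$ is a set-valued mapping $\mathcal A$ with closed convex values such that $0\in\mathcal A(0)$ and $\mathcal A(\lambda h)=\lambda\mathcal A(h)$ for $\lambda>0$. It is a *fan* if also $\mathcal A(h+h')\subset\overline{\mathcal A(h)+\mathcal A(h')}$. It is *bounded* if $\emptyset\neq\mathcal A(h)\subset L\|h\|B_Y$ for some $L$ and all $h$. Put $s(y^*,h)=\sup\{\langle y^*,y\rangle\mid y\in\mathcal A(h)\}$. The *Banach constant* of $\mathcal A$ on a cone $K$ is
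$$C(\mathcal A,K)=-\sup_{\|y^*\|=1}\ \inf_{h\in K\cap B_X}s(y^*,h).$$
We write $C(\mathcal A)=C(\mathcal A,X)$ and
$$C^*(\mathcal A)=\inf\{\|y\|\mid y\in\mathcal A(h),\ \|h\|=1\}.$$
A prefan is a *strict prederivative* of $F$ at $z$ if, for every $\delta>0$,
$$F(x')-F(x)\in\mathcal A(x'-x)+\delta\|x'-x\|B_Y$$
for all $x,x'$ sufficiently near $z$.

1.2. DEFINITION. We say that $\mathcal A$ *encloses* $F$ on $U$ if $F(x')-F(x)\in\mathcal A(x'-x)$ for all $x,x'\in U$. The smallest prefan enclosing $F$ on $U(z,r)$ is
$$D^0_rF(z)(h)=\overline{\operatorname{conv}}\,\{t^{-1}(F(x+th)-F(x))\mid t>0,\ \ x,\,x+th\in U(z,r)\}.$$
This is Ioffe's strict $r$-prederivative. It is a fan if $F$ is continuous [8, 9.6].

1.3. DEFINITION. A set is *weakly precompact* if every sequence in it has a weakly Cauchy subsequence. Such a set is bounded. A Banach space is *weakly precompactly generated* (WPG) if it is the closed linear span of a weakly precompact set (see [7], [15]).

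Weakly compactly generated spaces are WPG. So is every space not containing $\ell_1$, since its unit ball is weakly precompact by Rosenthal's theorem [16]. If a bounded operator on a WPG space has dense range in $Z$, then $Z$ is WPG too.

**2. Choosing the weights in advance.** For a sequence $\mu=(\mu_1,\mu_2,\dots)$ we write $\mu|j=(\mu_1,\dots,\mu_j)$. Juxtaposition of finite sequences denotes concatenation.

2.1. DEFINITION. Let $M$ be a nonempty set. A *rule* on $M$ is a strictly positive function $\theta$ on the finite sequences in $M$, including the empty one, with the following property. For every infinite sequence $\mu$ in $M$, the *weights*
$$t_j=\theta(\mu_1,\dots,\mu_{j-1})$$
satisfy $t_1+\dots+t_k=1$ for some $k=k(\mu)$.

Note that $t_j$ does not depend on $\mu_j$, and that the partial sums of the weights eventually exceed $1$.

The next statement is a version of Pták's lemma on convex means [14] (see also [6]) in which the weights are produced by a rule. Its proof adapts the usual recursive proof of that lemma.

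2.2. LEMMA. *Let $\Omega$ be a compact space, and let a closed set $V_\pi\subset\Omega$ be given for every nonempty finite sequence $\pi$ in $M$. Assume that, for every infinite sequence $\mu$, no point belongs to $V_{\mu|j}$ for infinitely many $j$. Then for every $\eta>0$ there is a rule $\theta\le\eta$ such that*
$$\sum\{t_j\mid j\le k(\mu),\ p\in V_{\mu|j}\}\le\eta\quad\text{for all }\mu\text{ and all }p\in\Omega .$$

PROOF. Call a closed set $K\subset\Omega$ *light at* $\pi$ if the conclusion holds, for every $\eta$, with $K$ in place of $\Omega$ and $V_{\pi(\mu|j)}$ in place of $V_{\mu|j}$. The empty set is light at every $\pi$, as constant weights show. For a nonempty finite sequence $\rho$ of length $l$ put
$$K[\pi,\rho]=K\cap\bigcup_{j=1}^{l}V_{\pi(\rho|j)} .$$

We claim that $K$ is light at $\pi$ if $K[\pi,\rho]$ is light at $\pi\rho$ for every nonempty $\rho$. Given $\eta$, take an integer $N\ge2/\eta$ and assign the weights in $N$ rounds, each of total weight $1/N$. The first round consists of one term. If $\rho$ is the sequence of terms of the completed rounds, the next round follows a rule witnessing that $K[\pi,\rho]$ is light at $\pi\rho$, with parameter $\eta/2$ and with all weights divided by $N$. After the last round use the weight $\eta$. This defines a rule $\theta\le\eta$.

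Let $p\in K$. Consider the first round, if any, containing an index $j$ with $p\in V_{\pi(\mu|j)}$. This round contributes at most $1/N$ to the sum. In every later round $p$ belongs to the corresponding $K[\pi,\rho]$, so that round contributes at most $\eta/(2N)$. The total is at most $\eta$, which proves the claim.

Suppose that $K_0=\Omega$ is not light at the empty sequence $\pi_0$. The claim yields nonempty sequences $\rho_i$ such that $K_{i+1}=K_i[\pi_i,\rho_i]$ is not light at $\pi_{i+1}=\pi_i\rho_i$. The sets $K_i$ are nonempty, closed and decreasing, so they have a common point. For $\mu=\rho_0\rho_1\cdots$ this point lies in $V_{\mu|j}$ for infinitely many $j$, a contradiction.

2.3. PROPOSITION. *Let $w$ map a nonempty set $H$ into a weakly precompact subset of $Z$, and let $M$ be the set of countably supported probability distributions on $H$. For every $\eta>0$ there is a rule $\theta\le\eta$ on $M$ with the following property. If $h_1,\dots,h_k$ are independent with laws $\mu_1,\dots,\mu_k\in M$, and the corresponding weights satisfy $t_1+\dots+t_k\le1$, then*
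$$\mathbf E\Big\|\sum_{j\le k}t_j\big(w(h_j)-\mathbf Ew(h_j)\big)\Big\|\le\eta .$$

PROOF. Let $\Lambda=[0,1]^{\mathbb N}\times\{-1,1\}^{\mathbb N}$ carry the usual product probability, and denote its points by $(u,\sigma)$. For each $\nu\in M$ fix a countably valued Borel mapping $\zeta_\nu:[0,1]\to w(H)$ whose law is the image of $\nu$ under $w$. Given a sequence $\mu$ in $M$, put
$$g_j(u,\sigma)=\sigma_j\,\zeta_{\mu_j}(u_j).$$

We first check that $g_j\to0$ weakly in $L_1(\Lambda;Z)$. (This step is in the spirit of Pisier's work [13] on copies of $\ell_1$ in Bochner spaces.) All the $g_j$ take values in a separable subspace $Z_0$. Every continuous linear functional on $L_1(\Lambda;Z_0)$ is represented by a bounded weak\* Borel mapping $\psi:\Lambda\to Z_0^*$. Its value at $g_j$ is $\int a_j(u)\,du$, where
$$a_j(u)=\int\sigma_j\,\langle\psi(u,\sigma),\zeta_{\mu_j}(u_j)\rangle\,d\sigma .$$
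Fix $u$. Every subsequence of $(\zeta_{\mu_j}(u_j))$ has a weakly Cauchy subsequence. Along the latter, the functions $\langle\psi(u,\cdot),\zeta_{\mu_j}(u_j)\rangle$ converge boundedly and pointwise, hence in $L_2(d\sigma)$. Since $\sigma_j\to0$ weakly in $L_2(d\sigma)$, it follows that $a_j(u)\to0$. Dominated convergence proves the assertion.

Let $R=\sup_H\|w\|$ and $\eta'=\eta/(2+2R)$. Let $\Omega$ be the unit ball of $L_1(\Lambda;Z)^*$ with the weak\* topology, and put
$$V_{\mu|j}=\{p\in\Omega\mid\langle p,g_j\rangle\ge\eta'\}.$$
By the preceding paragraph Lemma 2.2 applies. Take the rule it gives for $\eta'$. If $t_1+\dots+t_k\le1$, then $\langle p,\sum_{j\le k}t_jg_j\rangle\le\eta'+R\eta'$ for all $p\in\Omega$. The standard symmetrization inequality now gives
$$\mathbf E\Big\|\sum_{j\le k}t_j\big(w(h_j)-\mathbf Ew(h_j)\big)\Big\|\le2\Big\|\sum_{j\le k}t_jg_j\Big\|_{L_1}\le\eta .$$

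## 2. SURJECTION AND INVERSION

**3. The surjection theorem.** By a *modulus* we mean a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$.

3.1. THEOREM. *Let $F$ map $U=U(z,r)\subset X$ into $Y$, let a prefan $\mathcal A$ enclose $F$ on $U$, and let $S\subset X$ be closed. Let $c>2\kappa\ge0$, and assume the following.*

(a) *For every $x\in S\cap U$ there is a convex cone $K_x\subset T(S,x)$ with $C(\mathcal A,K_x)\ge c$.*

(b) *There are a WPG space $Z$, bounded linear operators $A:X\to Y$ and $P:X\to Z$, and a modulus $\varphi$ such that, for $x,x'\in U$,*
$$\|F(x')-F(x)-A(x'-x)\|\le\varphi(\|P(x'-x)\|)+\kappa\|x'-x\| .$$

*Then, whenever $x_0\in S$ and $U(x_0,\rho)\subset U$,*
$$U\big(F(x_0),(c-2\kappa)\rho\big)\subset F\big(S\cap U(x_0,\rho)\big).$$

*If $X$ is a subspace of a WPG space and $F$ is uniformly continuous on $U$, then* (b) *holds with $\kappa=0$.*

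For the last assertion take $A=0$, let $P$ be the inclusion, and recall that a uniformly continuous mapping on a convex set has a concave modulus of continuity. The rest follows from the next lemma.

3.2. LEMMA. *Under the assumptions of 3.1, let $x_0\in S$, $U(x_0,\rho)\subset U$, $0<t<\rho$, $\|y\|\le c$ and $\delta>0$. Then there is $x\in S\cap U(x_0,\rho)$ with*
$$\|x-x_0\|\le(1+\delta)t,\qquad\|F(x)-F(x_0)-ty\|\le(2\kappa+\delta)t .$$

PROOF. By (b), $F$ is bounded on $U$ and has the modulus of continuity $\chi(s)=(\|A\|+\kappa)s+\varphi(\|P\|s)$. Fix $0<\varepsilon\le\delta$ with $(1+\varepsilon)t<\rho$.

Let $W$ be a weakly precompact set generating $Z$. Let $W_n$ consist of the linear combinations of at most $n$ elements of $W$ with coefficients in $[-n,n]$. Each $W_n$ is weakly precompact, and their union is dense. Hence the nonempty sets
$$H_n=\{h\in B_X\mid\operatorname{dist}(Ph,W_n)<\varepsilon\},\qquad n\ge1,$$
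cover $B_X$. For each $h\in B_X$ fix $n(h)$ with $h\in H_{n(h)}$. Choose $w_n:H_n\to W_n$ with $\|Ph-w_n(h)\|<\varepsilon$. Let $\theta_n$ be the rule given by 2.3 for $w_n$ and $\eta=2^{-n}\varepsilon$.

*Step 1. Schedules.* Consider arrays $\mu=(\mu_{nj})_{n,j\ge1}$, where $\mu_{nj}$ is a nonnegative summable function on $H_n$ with total mass $|\mu_{nj}|$. We require that for each $n$ there be $k_n\ge1$ such that
$$|\mu_{nj}|=1\ \ (j<k_n),\qquad|\mu_{nk_n}|<1,\qquad\mu_{nj}=0\ \ (j>k_n).$$
Entries of mass one are called *full*. For $j\le k_n$ put $t_{nj}=\theta_n(\mu_{n1},\dots,\mu_{n,j-1})$. The array is a *schedule* if
$$m=m(\mu)=\sum_n\sum_{j\le k_n}t_{nj}|\mu_{nj}|\le1 .$$

Given a schedule, take independent random vectors $h_{nj}\in B_X$. The law of $h_{nj}$ is $\mu_{nj}$, with the missing mass $1-|\mu_{nj}|$ placed at the origin. Set
$$\xi=t\sum_n\sum_{j\le k_n}t_{nj}h_{nj}.$$
Since $\sum_nt_{nk_n}\le\varepsilon$, we have $\|\xi\|\le(1+\varepsilon)t$, whatever values in $B_X$ the $h_{nj}$ take. In particular $x_0+\xi\in U$. Also $\mathbf E\|\xi\|\le tm$.

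Suppose that two schedules satisfy $\mu\le\mu'$ pointwise. Then the full entries of $\mu$ are unchanged in $\mu'$, so $t'_{nj}=t_{nj}$ for $j\le k_n$. Consequently $m'>m$ unless $\mu'=\mu$. The random vectors can be realized so that $h_{nj}=h'_{nj}$ outside an event of probability $|\mu'_{nj}|-|\mu_{nj}|$, on which $h_{nj}=0$. Then $\mathbf E\|\xi'-\xi\|\le t(m'-m)$, and by Jensen's inequality
$$\|\mathbf E\xi'-\mathbf E\xi\|\le t(m'-m),\qquad\|\mathbf EF(x_0+\xi')-\mathbf EF(x_0+\xi)\|\le\chi(t(m'-m)).\tag{1}$$

*Step 2. A maximal state.* A *state* is a pair $(x,\mu)$, with $x\in S$ and $\mu$ a schedule, such that
$$\|x-x_0-\mathbf E\xi\|\le\varepsilon tm,\qquad\|\mathbf EF(x_0+\xi)-F(x_0)-tmy\|\le\varepsilon tm.\tag{2}$$
The pair $(x_0,0)$ is a state, and every state has $\|x-x_0\|\le(1+\varepsilon)t$. Order the states by
$$(x,\mu)\preceq(x',\mu')\iff\mu\le\mu'\ \text{ and }\ \|x'-x\|\le(1+\varepsilon)t(m'-m).$$

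The function $m$ is strictly increasing for this order. So every nonempty chain has a nondecreasing cofinal sequence $(x^i,\mu^i)$. The points $x^i$ form a Cauchy sequence and converge to some $x\in S$.

For fixed $n$ the indices $k_n^i$ are bounded. Otherwise the full entries in row $n$ would form an infinite sequence whose weights have all partial sums at most $1$, contrary to 2.1. Hence the pointwise limit $\mu$ of the $\mu^i$ is an array of the required form. (If the last entry of a row becomes full in the limit, $k_n$ increases by one.) By monotone convergence $m(\mu)=\lim m(\mu^i)\le1$. By (1), the inequalities (2) pass to the limit. Thus $(x,\mu)$ is a state and an upper bound of the chain.

Zorn's lemma gives a maximal state, which we again denote by $(x,\mu)$.

*Step 3. The maximal state has $m=1$.* Assume that $m<1$. For $h\in K_x\cap B_X$ and $n=n(h)$ put
$$\tau_n=t\,t_{nk_n},\qquad\xi_n=\xi-\tau_nh_{nk_n},$$
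$$v(h)=\tau_n^{-1}\,\mathbf E\big[F(x_0+\xi_n+\tau_nh)-F(x_0+\xi_n)\big].$$
Both arguments of $F$ lie in $U$, and $\mathcal A(h)$ is closed and convex. Therefore $v(h)\in\mathcal A(h)$. By (a), for every unit $y^*$,
$$\inf_{h\in K_x\cap B_X}\langle y^*,v(h)\rangle\le-c\le\langle y^*,y\rangle .$$
By the separation theorem, $y$ lies in the closed convex hull of the $v(h)$. Choose a finite convex combination with
$$\Big\|\sum_i\lambda_iv(h^i)-y\Big\|<\varepsilon,\qquad h^i\in K_x\cap B_X.$$
The vector $\bar h=\sum\lambda_ih^i$ belongs to $K_x\cap B_X$.

For $s>0$ form $\mu^s$ from $\mu$ as follows: for each $i$, with $n=n(h^i)$, add the mass $s\lambda_i/t_{nk_n}$ to $\mu_{nk_n}$ at the point $h^i$. For small $s$ this is a schedule with the same indices $k_n$ and the same weights, and
$$m(\mu^s)=m+s,\qquad\mathbf E\xi^s=\mathbf E\xi+st\bar h .$$
Only finitely many laws have changed, each by a transfer of mass from the origin to some of the $h^i$. The expectation is multilinear in these laws, so
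$$\mathbf EF(x_0+\xi^s)=\mathbf EF(x_0+\xi)+st\sum_i\lambda_iv(h^i)+O(s^2).$$
Since $\bar h\in T(S,x)$, there are arbitrarily small $s>0$ and points $x'\in S$ with $\|x'-x-st\bar h\|\le\varepsilon st$. For sufficiently small such $s$, the pair $(x',\mu^s)$ satisfies (2) and is strictly greater than $(x,\mu)$. This contradicts maximality.

*Step 4. Concentration.* Write $P(\xi-\mathbf E\xi)$ as the sum of the terms $t\,t_{nj}P(h_{nj}-\mathbf Eh_{nj})$. Those with $j=k_n$ contribute at most $2\|P\|\varepsilon t$ in norm. In the others, replacing $Ph_{nj}$ by $w_n(h_{nj})$ changes the sum by at most $2\varepsilon t$. After this replacement, row $n$ has expected norm at most $2^{-n}\varepsilon t$ by 2.3. Hence
$$\mathbf E\|P(\xi-\mathbf E\xi)\|\le(3+2\|P\|)\varepsilon t .$$

Moreover $\mathbf EA(\xi-\mathbf E\xi)=0$ and $\mathbf E\|\xi-\mathbf E\xi\|\le2t$. So (b) and Jensen's inequality give
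$$\|\mathbf EF(x_0+\xi)-F(x_0+\mathbf E\xi)\|\le\varphi\big((3+2\|P\|)\varepsilon t\big)+2\kappa t .$$
Together with (2) for $m=1$, this yields
$$\|F(x)-F(x_0)-ty\|\le2\kappa t+\varepsilon t+\chi(\varepsilon t)+\varphi\big((3+2\|P\|)\varepsilon t\big).$$
The right side is at most $(2\kappa+\delta)t$ if $\varepsilon$ was chosen small enough.

3.3. PROOF OF THEOREM 3.1. Let $0<d=\|y-F(x_0)\|<(c-2\kappa)\rho$. Choose $\delta>0$ so small that $q=(2\kappa+\delta)/c<1$ and the numbers $t_k=q^kd/c$ satisfy $(1+\delta)\sum_{k\ge0}t_k<\rho$. We construct points $x_k\in S$ with
$$\|y-F(x_k)\|\le ct_k,\qquad\|x_{k+1}-x_k\|\le(1+\delta)t_k .$$
Given $x_k$, apply Lemma 3.2 at $x_k$ with the radius $\rho-\|x_k-x_0\|$, the number $t_k$ and the vector $(y-F(x_k))/t_k$. This gives $x_{k+1}$. The sequence converges to a point $x\in S\cap U(x_0,\rho)$, and $F(x)=y$.

3.4. COROLLARY. *Let $X$ be a subspace of a WPG space and $S\subset X$ a closed set. Let $F$ be uniformly continuous near $z\in S$, and let a prefan $\mathcal A$ be a strict prederivative of $F$ at $z$. Assume that $C(\mathcal A,T_c(S,x))\ge c>c'>0$ for all $x\in S$ in a neighbourhood of $z$. Then*
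$$U(F(x),c't)\subset F(S\cap U(x,t))$$
*for all $x\in S$ near $z$ and all small $t>0$.*

PROOF. The prefan $h\mapsto\overline{\mathcal A(h)+(c-c')\|h\|B_Y}$ encloses $F$ on a small ball about $z$. Its Banach constants on the cones $T_c(S,x)$ are at least $c'$ there. Apply 3.1.

3.5. COROLLARY. *Let $X$ be a subspace of a WPG space, and let $F:U(z,r)\to Y$ be locally uniformly continuous. If*
$$\lim_{\varepsilon\downarrow0}C(D^0_\varepsilon F(x))\ge c>0\quad\text{for all }x\in U(z,r),$$
*then $U(F(z),cr)\subset F(U(z,r))$.*

PROOF. We argue as in [8, 11.4]. Let $\|y-F(z)\|<c'r'$ with $0<c'<c$ and $0<r'<r$. Ekeland's principle [3] gives $x\in U(z,r')$ which minimizes $\|y-F(\cdot)\|+c'\|\cdot-x\|$ on $B(z,r')$.

Suppose that $F(x)\neq y$. Take $\varepsilon$ such that $F$ is uniformly continuous on $U(x,\varepsilon)$ and $C(D^0_\varepsilon F(x))>c'$. By 3.1, for small $s>0$ there is $x'\in U(x,s)$ such that $F(x')$ lies on the segment $[F(x),y]$ at distance $c's$ from $F(x)$. This contradicts the minimality of $x$.

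3.6. REMARK. Corollary 3.5 is the general estimate of [8, 11.9] for $S=X$, with the Banach constant in place of the slope and without the Lipschitz condition. Linear operators show that the rate $c$ cannot be increased.

Theorem 3.1 is also applicable when $X$ does not embed in a WPG space. With $P=0$ it gives the classical surjection theorem for strictly differentiable mappings. With $P$ the inclusion of $L_\infty[0,1]$ into $L_1[0,1]$, it applies with $\kappa=0$ to the sum of a bounded linear operator on $L_\infty$ and a mapping uniformly continuous in the $L_1$-norm.

**4. The inverse mapping theorem.** The next result replaces the slope by the Banach constant in [8, 11.14].

4.1. THEOREM. *Let a bounded prefan $\mathcal A$ enclose $F$ on $U=U(z,r)$, and let $C(\mathcal A)>0$ and $b=C^*(\mathcal A)>0$. Assume one of the following:*

(a) *$X$ is a subspace of a WPG space;*

(b) *$Y$ does not contain $\ell_1$;*

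(c) *there is a linear operator $A$ with $Ah\in\mathcal A(h)$ for all $h$.*

*Then $F$ is a homeomorphism of $U$ onto an open set, and $F^{-1}$ is Lipschitz with constant $1/b$.*

PROOF. For some $L$, every mapping $G$ enclosed by $\mathcal A$ satisfies
$$b\|x'-x\|\le\|G(x')-G(x)\|\le L\|x'-x\|.$$
So we only have to show that $F(U)$ is open. In case (a) this follows from 3.1.

In case (b) we show that $X$ does not contain $\ell_1$, so that (a) applies. We use a familiar averaging device (cf. [5]). Suppose that $(f_k)\subset B_X$ is equivalent to the unit vector basis of $\ell_1$. Take $r_k>0$ with $\sum r_k<r/2$ and independent variables $u_k$ uniformly distributed on $[-r_k,r_k]$. Put $\xi=\sum u_kf_k$ and $\xi_k=\xi-u_kf_k$.

The mapping $G(x)=\mathbf EF(x+\xi)$ is enclosed by $\mathcal A$ on $U(z,r/2)$. Its derivative along $f_k$ equals
$$(2r_k)^{-1}\,\mathbf E\big[F(x+\xi_k+r_kf_k)-F(x+\xi_k-r_kf_k)\big],$$
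which is continuous in $x$. Hence the directional derivative $Th$ of $G$ at $z$ exists and is linear in $h$ on the linear span of the $f_k$. Since $Th\in\mathcal A(h)$, we have $b\|h\|\le\|Th\|\le L\|h\|$. Thus $Y$ contains $\ell_1$, a contradiction.

Case (c) is the classical method of continuity. The operators $A$ and $A^*$ are bounded below by $b$ and $C(\mathcal A)$, so $A$ is an isomorphism onto $Y$. All the mappings $F_\lambda=(1-\lambda)A+\lambda F$, $0\le\lambda\le1$, are enclosed by $\mathcal A$. Suppose that $F_\lambda(U)$ is open and $|\lambda'-\lambda|<b/(2L)$. Then $F_{\lambda'}\circ F_\lambda^{-1}$ differs from the identity by a strict contraction, so $F_{\lambda'}(U)$ is open. Finitely many steps lead from $\lambda=0$ to $\lambda=1$.

**5. Examples.** In each example $F$ is the sum of a linear operator $Q$, which supplies the descent directions, and a nonlinear mapping, which is large in norm but is hardly seen by any given functional along a suitable direction. The nonlinear part splits each coordinate among levels according to its size, an idea going back to Aharoni and Lindenstrauss [1].

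For $n\ge1$ let $I_n=(2^{-n},2^{1-n}]$, and for $t\ge0$ let $\beta_n(t)$ be the length of $[0,t]\cap I_n$. Then
$$0\le\beta_n\le2^{-n},\qquad\sum_n\beta_n(t)=\min\{t,1\},\qquad\sum_n|\beta_n(t)-\beta_n(t')|\le|t-t'| .$$
If $x\in\ell_1(\Gamma)$ and $\|x\|\le1$, then at most $2^n$ indices $\gamma$ have $|x_\gamma|>2^{-n}$, and $\beta_n(|x_\gamma|)=0$ for all the others.

5.1. THEOREM. *Let $X$ contain an isomorphic copy of $\ell_1(\mathfrak c)$, as $\ell_\infty$ and $L_\infty[0,1]$ do. Then there are a Lipschitz mapping $F:X\to\ell_\infty$ and $r>0$ such that $C(D^0_rF(0))>0$, but $F(0)$ is not interior to $F(U(0,r))$.*

PROOF. Let $\mathcal T$ be the countable set of sequences $\tau=(\tau_n)$ of subsets of $\mathbb N$ such that $\tau_n$ has at most $2^n$ elements and is empty for all large $n$. Put $Y=\ell_\infty(\mathcal T)$ and $\Gamma=B_Y\times\mathbb N^{\mathbb N}$, and write $\gamma=(q_\gamma,i_\gamma)$ for $\gamma\in\Gamma$. The set $\Gamma$ has cardinality $\mathfrak c$. The assertion is invariant under renorming of $X$, so we may assume that $X$ contains $X_0=\ell_1(\Gamma)$ isometrically.

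The Hahn–Banach theorem, applied to each coordinate, gives an operator $Q:X\to Y$ with $\|Q\|\le1$ and $Qe_\gamma=q_\gamma$. For $u\in X_0$ put
$$g_\tau(u)=\sum_n\ \sum_{\gamma:\ i_\gamma(n)\in\tau_n}\beta_n(|u_\gamma|).$$
These functions are nonnegative, $1$-Lipschitz and vanish at $0$. If $\|u\|\le1$, then $\sup_\tau g_\tau(u)=\|u\|$. Indeed, take $\tau_n=\{i_\gamma(n)\mid|u_\gamma|>2^{-n}\}$ for $n\le N$ and let $N\to\infty$.

Extend $g_\tau$ to $X$ by McShane's formula and add a distance term:
$$G_\tau(x)=\inf_{u\in X_0}\big(g_\tau(u)+\|x-u\|\big)+2\operatorname{dist}(x,X_0).$$
Then $G=(G_\tau)$ is a $3$-Lipschitz mapping into $Y$ with $G(0)=0$. Set $F=Q+G$ and $r=1/2$.

Let $\|x\|<1/2$, and let $u\in X_0$ almost realize $\operatorname{dist}(x,X_0)$, so that $\|u\|\le1$. The infimum above is at least $g_\tau(u)-\|x-u\|$. Therefore
$$\sup_\tau G_\tau(x)\ge\|x\|-2\|x-u\|+2\operatorname{dist}(x,X_0).$$
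It follows that $\sup_\tau G_\tau(x)\ge\|x\|$, and so $\sup_\tau F(x)_\tau\ge0$. Thus $F(U(0,r))$ contains no negative constant function.

It remains to estimate the Banach constant. Let $d_{ni}\in Y$ be the indicator of $\{\tau\mid i\in\tau_n\}$. The distance term is invariant under translation by $te_\gamma$. Translating $u$ in the infimum, we obtain for $t>0$ the coordinatewise inequality
$$|G(x+te_\gamma)-G(x)|\le\sum_n\min\{t,2^{-n}\}\,d_{n,i_\gamma(n)},$$
where the series converges in $Y$.

Let $\|y^*\|=1$ and $\varepsilon>0$, and let $|y^*|$ be the modulus of $y^*$ in the lattice $Y^*$. Since $\sum_id_{ni}\le2^n$ pointwise, $\langle|y^*|,d_{ni}\rangle\to0$ as $i\to\infty$. So we can choose $\gamma$ with
$$\langle y^*,q_\gamma\rangle\le-1+\varepsilon,\qquad\langle|y^*|,d_{n,i_\gamma(n)}\rangle\le2^{-n}\varepsilon\quad\text{for all }n.$$
Then $\langle y^*,F(x+te_\gamma)-F(x)\rangle\le(-1+2\varepsilon)t$ for all $x$ and all $t>0$. Hence $C(D^0_rF(0))\ge1$.

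5.2. THEOREM. *Let $Y$ contain $\ell_1$. Then there are a set $\Gamma$ and a Lipschitz mapping $F:\ell_1(\Gamma)\to Y$ such that $C(D^0_1F(0))>0$, but $F(0)$ is not interior to $F(U(0,1))$.*

PROOF. Choose a bounded family of vectors $f_0$ and $f_{ni}$ ($n\ge1$, $1\le i\le2^{n+2}$) such that
$$\Big\|af_0+\sum a_{ni}f_{ni}\Big\|\ge|a|+\sum|a_{ni}|$$
for all summable coefficients. Let $\bar f_n$ be the arithmetic mean of the $f_{ni}$, and let $\Gamma$ be the unit sphere of $Y^*$.

For $\gamma\in\Gamma$ choose $q_\gamma\in B_Y$ with $\langle\gamma,q_\gamma\rangle\le-1/2$. For each $n$ choose a point $p_{n\gamma}$ on a segment joining two of the $f_{ni}$ such that $\langle\gamma,p_{n\gamma}-\bar f_n\rangle=0$. Put
$$Qx=\sum_\gamma x_\gamma q_\gamma,\qquad G(x)=\sum_{n,\gamma}\beta_n(|x_\gamma|)(p_{n\gamma}-\bar f_n),\qquad F=Q+2G .$$
The mapping $G$ is Lipschitz, and $\langle\gamma,G(\cdot)\rangle$ is constant in the direction $e_\gamma$. Hence $C(D^0_1F(0))\ge1/2$.

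Let $\|x\|<1$ and $a_n=\sum_\gamma\beta_n(|x_\gamma|)$. For fixed $n$, the coefficients of $G(x)$ at the $f_{ni}$ have sum zero, and at least $2^{n+1}$ of them equal $-2^{-n-2}a_n$. So the sum of their absolute values is at least $a_n$. If $F(x)=af_0$, then
$$\|x\|\ge\|Qx\|=\|af_0-2G(x)\|\ge|a|+2\|x\|,$$
which forces $a=0$. Since $F(0)=0$, the assertion follows.

5.3. THEOREM. *There are a weakly compactly generated space $Y$ and a Lipschitz mapping $F:\ell_1(\omega_1)\to Y$ such that the bounded fan $\mathcal A=D^0_1F(0)$ satisfies $C(\mathcal A)\ge1$ and $C^*(\mathcal A)\ge1$, but $F(U(0,1))$ has empty interior. Moreover, the values of $\mathcal A$ do not cover $Y$.*

PROOF. Let $\Gamma=\omega_1$. Let $Y_n$ be $c_0(\Gamma)$ with the equivalent norm
$$\|y\|_n=\sup\Big\{\sum_{\gamma\in J}|y_\gamma|\ \Big|\ \operatorname{card}J\le2^{2n+1}\Big\},$$
and denote its unit vectors by $f_{n\gamma}$. Let $Y$ be the $\ell_1$-sum of the spaces $Y_n$ and of a line spanned by a unit vector $f_0$. This space is weakly compactly generated and has density $\omega_1$. Choose $q_\gamma\in B_Y$ so that every element of some dense subset of $B_Y$ occurs uncountably often. Put
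$$Qx=\sum_\gamma x_\gamma q_\gamma,\qquad G(x)=\sum_{n,\gamma}(\operatorname{sign}x_\gamma)\beta_n(|x_\gamma|)f_{n\gamma},\qquad F=Q+4G .$$

Any $y^*\in Y^*$ is nonzero on only countably many $f_{n\gamma}$. So $\langle y^*,G(\cdot)\rangle$ is constant in the direction $e_\gamma$ for all but countably many $\gamma$. The choice of the $q_\gamma$ gives $C(\mathcal A)\ge1$.

Let $x,\,x+th\in U(0,1)$ with $t>0$. The coordinates of $t^{-1}(G(x+th)-G(x))$ are $h_\gamma p_{n\gamma}$, where $p_{n\gamma}$ is the measure of $\{\lambda\in[0,1]\mid|x_\gamma+\lambda th_\gamma|\in I_n\}$. We have
$$p_{n\gamma}\ge0,\qquad\sum_\gamma p_{n\gamma}\le2^n,\qquad\sum_np_{n\gamma}=1\ \text{ if }h_\gamma\ne0 .$$
These conditions are preserved by convex combinations. For any array satisfying them, the set $J_n=\{\gamma\mid p_{n\gamma}\ge2^{-n-1}\}$ has at most $2^{2n+1}$ elements. Hence
$$\Big\|\sum_{n,\gamma}h_\gamma p_{n\gamma}f_{n\gamma}\Big\|\ge\sum_n\sum_{\gamma\in J_n}|h_\gamma|p_{n\gamma}\ge\sum_\gamma|h_\gamma|\Big(1-\sum_n2^{-n-1}\Big)=\tfrac12\|h\| .$$
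Thus every element of $D^0_1G(0)(h)$ has norm at least $\|h\|/2$, and its $f_0$-coordinate is zero. Since $\|Q\|\le1$,
$$\|v-af_0\|\ge|a|+\|h\|\quad\text{for all }v\in\mathcal A(h),\ a\in\mathbb R .$$
Taking $a=0$ gives $C^*(\mathcal A)\ge1$. The inequality also shows that no value of $\mathcal A$ contains a nonzero multiple of $f_0$. So no two points of $F(U(0,1))$ differ by such a multiple, and this set has empty interior.

Say that the *Banach criterion holds* for a pair $(X,Y)$ if, for every Lipschitz mapping $F$ of a ball $U(z,r)\subset X$ into $Y$ with $C(D^0_rF(z))>0$, the point $F(z)$ is interior to the image.

5.4. COROLLARY. (a) *For $X=L_1(\nu)$, the Banach criterion holds with every $Y$ if and only if $X$ is weakly compactly generated.*

(b) *For $Y$ with a countable unconditional basis, the Banach criterion holds with every $X$ if and only if $Y$ does not contain $\ell_1$.*

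PROOF. (a) Sufficiency follows from 3.1. For necessity, take a maximal family of sets of finite positive measure which are pairwise disjoint up to null sets. If it is countable, then $X$ is the $L_1$-space of a $\sigma$-finite measure and is weakly compactly generated. Otherwise, averaging over $\omega_1$ of these sets is a norm-one projection onto an isometric copy of $\ell_1(\omega_1)$. Composing the mapping of 5.3 with this projection gives a counterexample.

(b) Necessity is 5.2. If $Y$ does not contain $\ell_1$, its basis is shrinking by James's theorem. Then $Y^*$ is separable and has an equivalent dual locally uniformly convex norm, so [8, 11.9] applies.

5.5. REMARK. Theorem 5.3 shows that the slope cannot be replaced by the Banach constant, in full generality, in the open mapping theorem for fans [8, 6.7] or in the inverse mapping theorem [8, 11.14].

We have not obtained a complete classification of the spaces. We do not know whether the Banach criterion holds with every $Y$ whenever $X$ does not contain $\ell_1(\omega_1)$. Nor do we know whether it holds with every $X$ whenever $Y$ does not contain $\ell_1$. Theorem 4.1(b) answers the second question under the additional assumption $C^*(D^0_rF(z))>0$.
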